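# THE MINIMAX SUB-OPTIMALITY GAP UNDER DYNAMIC TRUST: EXACT EXPONENTS WITHOUT IDENTIFIABILITY OR FILTER FORGETTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommender that works with a human must learn how trust evolves while seeing only which recommendations are accepted. A recent analysis bounds its sub-optimality gap, after $T$ training steps and $t$ execution steps, by $O(\sigma^t)+O(e^{-\tilde\Delta T})$. That bound requires a finite Lipschitz model class, a filter that forgets along every trajectory, and almost-sure identifiability. We determine the minimax value of the gap up to a factor $e^{o(T)}$, uniformly in $t$. In place of the three assumptions we need nondegenerate responses, a restart condition and a totally bounded class. The answer is the value of a deterministic game driven by a controlled Hellinger rate. When the filter does forget, we obtain the largest exponent that any procedure can put in place of $\tilde\Delta$. We also find the sharp exponent of the original estimator under its original assumptions.

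## 1 INTRODUCTION

In human-in-the-loop systems, advice takes effect only when a person follows it, and the willingness to follow it changes with experience. Anonymous (2026) model this willingness as a hidden trust state whose dynamics depend on an unknown parameter. Their Theorem 1 bounds the expected gap of a plug-in recommendation by
$$O(\sigma^t)+O(e^{-\tilde\Delta T}),\qquad \tilde\Delta=\lambda\Delta-\lambda^2B^2/2\le \Delta^2/(2B^2).\tag{1}$$
Here $\lambda\in(0,1)$, $\Delta$ is a lower bound on the KL rate between the true model and the other candidates, and $B$ bounds the log-likelihood ratios.

This result comes with no lower bound, and its hypotheses exclude simple trust models. If two candidates agree on what happens after a rejection, a run of rejections carries no information, and identifiability fails for every training policy. If a repeatable action leaves trust unchanged, forgetting fails.

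We ask for the smallest gap that any training policy and recommendation rule can achieve. Our contributions are as follows.

- We prove matching upper and lower bounds on the minimax gap for all $t$ and $T$ (Theorem 1). The filter may have infinite memory, the physical state may be continuous, and the model class may be infinite.
- Under forgetting, we characterize all exponents attainable in a bound of the form (1). For a finite class in a finite irreducible environment, the best exponent is always positive, so identifiability is unnecessary (Corollary 1).
- In the original setting, we replace $\tilde\Delta$ by the sharp exponent. It is strictly larger, and it is linear rather than quadratic in small $\Delta$ (Proposition 2).

## 2 RELATED WORK

**Adherence-aware Recommendations.** Grand-Clément & Pauphilet (2026) show that partial adherence changes the optimal advice, and Chen et al. (2024) study how to learn such advice. Anonymous (2026) make adherence depend on latent, evolving trust. We use their model and performance measure.

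**Filtering and Estimation in POMDPs.** Golowich et al. (2023) prove exponential filter stability under one-step observability. Binary responses cannot provide this when there are more than two trust levels. Zhang et al. (2026) recover POMDP kernels at essentially the parametric rate under revealing, rank and ergodicity conditions. These works do not identify the optimal training exponent of a decision loss.

**Active Hypothesis Testing.** For memoryless observations, Hayashi (2009) finds the optimal fixed-budget exponent for two hypotheses, and Nitinawarat et al. (2013) bound it for more. Komiyama et al. (2022) characterize the minimax exponent of best-arm identification as a limit of batched problems. The closest work is Vijayan (2025), who expresses that limit as a differential game. On the simplex, its Hamiltonian is the memoryless case of our function $H$. Nitinawarat & Veeravalli (2015) treat observed Markov chains with sequential stopping. To our knowledge, exact fixed-budget exponents were not known for controlled hidden dynamics.

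Several of our tools are classical. The almost-additivity argument follows the treatment of finite-state channels in Gallager (1968). The game has the form used by Evans & Souganidis (1984). Our converse combines control with a guide (Krasovskii & Subbotin, 1988) with exponential weights, and its remainder parallels the homogenization rate of Capuzzo-Dolcetta & Ishii (2001). Proposition 2 uses a two-point extremal argument in the style of Bennett (1962).

## 3 PRELIMINARIES

### 3.1 DECISION PROCESS WITH HIDDEN TRUST

The physical state space $\mathcal X$ is standard Borel. The action set $\mathcal U$ and trust space $\Theta$ are finite. In state $(x,\theta)$ the agent recommends $a\in\mathcal U$ and observes a response $o\sim P(\cdot\mid x,\theta,a)$ in $\{0,1\}$. The executed action $u$ is $a$ if $o=1$, and the fallback $g^b(x)$ otherwise. The reward satisfies $|R(x,u)|\le R_{\max}$. The next states $x'\sim P_X(\cdot\mid x,u)$ and $\theta'\sim P_\beta(\cdot\mid\theta,x,u)$ are drawn independently. Only $\beta\in\Omega$ and the initial trust law are unknown.

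A *context* of length $t$ is a sequence $c=(x_0,a_0,o_0,\dots,x_t)$ whose physical transitions lie in a fixed measurable feasible set carrying $P_X$. For finite $\mathcal X$, feasible means having positive probability. We write $\mathcal C_t$ for the set of these contexts, $c_k$ for the prefix of length $k$, and $cc'$ for concatenation.

Let $\Phi^c_\beta(b)$ be the predictive trust belief after $c$, starting from $b$. Let $b^\circ$ be the uniform belief. The forgetting condition behind (1) is
$$\|\Phi_\beta^c(b)-\Phi_\beta^c(b')\|_1\le C_f\rho^t\|b-b'\|_1\qquad(c\in\mathcal C_t),\tag{F}$$
with $C_f\ge1$ and $\rho\in(0,1)$. We assume (F) only where stated.

### 3.2 THE SUB-OPTIMALITY GAP

Let $G_\beta(x,b,a)$ be the optimal $\gamma$-discounted value of recommending $a$ at predictive belief $b$, and put $V=R_{\max}/(1-\gamma)$. For $c\in\mathcal C_t$ define
$$\Gamma_\beta(c,b,a)=\max_{a'}G_\beta(x_t,\Phi^c_\beta(b),a')-G_\beta(x_t,\Phi^c_\beta(b),a)\in[0,2V].$$
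The function $G_\beta$ is a supremum of linear functions of the belief with coefficients in $[-V,V]$. Under (F), changing $b$ therefore changes $\Gamma_\beta$ by at most $K\rho^t$, where $K=4VC_f$.

A *procedure* consists of a training policy and a rule $\hat a(\tau,c)$. The policy generates $\tau\in\mathcal C_T$ from a fixed physical state. Both parts may be randomized. For a tolerance $\varepsilon\ge0$, set
$$\mathrm{Gap}_\beta(t,T)=\sup_{c\in\mathcal C_t,\;b,\;b'}\ \mathbb E_{\beta,b'}\big[(\Gamma_\beta(c,b,\hat a(\tau,c))-\varepsilon)_+\big].$$
The expectation is over training with initial trust law $b'$. For $\varepsilon=0$ this is the quantity in (1), in the worst case over contexts and initial laws.

To allow different exponents for different models, fix a bounded function $y:\Omega\to\mathbb R$ and define
$$\mathrm{Gap}^\star(t,T)=\inf_{\text{procedures}}\ \sup_{\beta\in\Omega}\ e^{Ty_\beta}\,\mathrm{Gap}_\beta(t,T).$$
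The ordinary minimax gap is the case $y=0$, $\varepsilon=0$.

## 4 GAP-AWARE TRAINING WITH DYNAMIC TRUST

Our assumptions are stated in Appendix A. Assumption 1 gives each response probability at least $\kappa>0$. Assumption 2 is the restart condition, and supplies a reference law $\nu$ on $\mathcal X$. Assumption 3 says that $\Omega$ is totally bounded.

### 4.1 THE TRAINING OPERATOR

Let $Q^\pi_x$ be the law of the context under policy $\pi$ from state $x$ when the responses are fair coin flips. We write $\mathbb E^\pi_x$ for its expectation. Under model $\beta$ and initial trust law $b$, the context has density
$$L_\beta(c\mid b)=\prod_{k<t}\Big(2\sum_\theta P(o_k\mid x_k,\theta,a_k)\,\Phi^{c_k}_\beta(b)(\theta)\Big)$$
with respect to $Q_x^\pi$. This density is linear in $b$, and
$$L_\beta(cc'\mid b)=L_\beta(c\mid b)\,L_\beta(c'\mid\Phi_\beta^c(b)),\qquad L_\beta(c\mid b)\le|\Theta|\,L_\beta(c\mid b^\circ).\tag{2}$$
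The *score* is the vector $\ell(c)=(\log L_\beta(c\mid b^\circ))_{\beta\in\Omega}$. One step changes each coordinate by at most $A=\log(1/\kappa)$.

A real function $f$ of bounded vectors $w\in\mathbb R^\Omega$ is *topical* if it is nondecreasing and $f(w+s)=f(w)+s$ for scalars $s$. Such functions are 1-Lipschitz in the supremum norm. The training operator is
$$(\mathcal S_nf)(w)=\inf_\pi\log\mathbb E^\pi_\nu\exp f\big(w+\ell(c_n)\big).$$
It preserves topicality and is nonexpansive in $f$.

For a finitely supported probability vector $\lambda$ on $\Omega$, the *controlled Hellinger rate* is
$$H(\lambda)=\lim_{n\to\infty}\frac{H_n(\lambda)}n,\qquad H_n(\lambda)=-\inf_\pi\log\mathbb E_\nu^\pi\, e^{\langle\lambda,\ell(c_n)\rangle}.$$

### 4.2 THE DESIGN GAME

Give $\Omega$ the pseudometric
$$d(\beta,\beta')=\sup_{t\ge1,\,c\in\mathcal C_t}|\ell_\beta(c)-\ell_{\beta'}(c)|/t.$$
Let $\mathcal Z$ be the set of 1-Lipschitz maps $\Omega\to[-A,A]$. It is convex and contains $\ell(c)/t$ for all $c\in\mathcal C_t$. It is compact by Assumption 3 and the Arzelà–Ascoli theorem. For topical $F$, define
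$$\mathrm{Val}_N(F)=\inf_{\lambda_1}\sup_{z_1\in\mathcal Z}\cdots\inf_{\lambda_N}\sup_{z_N\in\mathcal Z}\Big[F\Big(\frac1N\sum_{k}z_k\Big)-\frac1N\sum_k\big(\langle\lambda_k,z_k\rangle+H(\lambda_k)\big)\Big],\tag{3}$$
and let $\mathrm{Val}(F)=\lim_N\mathrm{Val}_N(F)$.

Each round represents a block of training. The learner chooses which models to separate, through $\lambda_k$, and nature chooses the normalized score $z_k$ of the block. The game has no beliefs, physical states or randomness.

### 4.3 THE PROCEDURE

Put $D_\beta(c,a)=\sup_b(\Gamma_\beta(c,b,a)-\varepsilon)_+$ and
$$F_{t,T}(z)=\sup_{c\in\mathcal C_t}\ \min_{a\in\mathcal U}\ \sup_{\beta\in\Omega}\Big[z_\beta+y_\beta+\tfrac1T\log D_\beta(c,a)\Big].$$
This function is either topical or identically $-\infty$. In the latter case we set $\mathrm{Val}(F_{t,T})=-\infty$.

We train with the policy that minimizes $\mathbb E^\pi\exp\big(TF_{t,T}(\ell(\tau)/T)\big)$, and then recommend
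$$\hat a(\tau,c)\in\arg\min_a\ \sup_\beta\ e^{\ell_\beta(\tau)+Ty_\beta}D_\beta(c,a).\tag{4}$$

## 5 THEORETICAL RESULTS

We first reduce the training operator to the design game. We then determine the minimax gap, and finally return to plug-in estimation. Assumptions 1–3 are in force in Sections 5.1 and 5.2. Proofs are in Appendix B.

### 5.1 PROPERTIES OF THE TRAINING OPERATOR

For a past context $c^0$ ending at $x$, let
$$(\mathcal S^{c^0}_nf)(w)=\inf_\pi\log\mathbb E_x^\pi\exp f\big(w+\ell(c^0c_n)-\ell(c^0)\big).$$
We write $\mathcal S_n^x$ when $c^0=(x)$.

**Lemma 1 (Almost-semigroup property).** *There is a constant $C_0$ such that, for all topical $f$ and all $c^0,m,n,\lambda$,*
$$|\mathcal S_n^{c^0}f-\mathcal S_nf|\le C_0,\qquad|\mathcal S_{m+n}f-\mathcal S_m\mathcal S_nf|\le C_0,\qquad|H_n(\lambda)-nH(\lambda)|\le C_0.$$
*In particular, the limit $H$ exists.*

Let $M(\eta)$ be the size of a smallest $\eta$-net of $\Omega$, and put
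$$\xi_N=\inf_{\eta>0}\Big[A\sqrt{8\log M(\eta)/N}+2\eta\Big].$$
Then $\xi_N\to0$, and $\xi_N\le A\sqrt{8\log|\Omega|/N}$ for finite $\Omega$.

**Lemma 2 (Reduction to the design game).** *For topical $F$, the limit $\mathrm{Val}(F)$ exists and $|\mathrm{Val}_N(F)-\mathrm{Val}(F)|\le\xi_N$. With $F^{(T)}(w)=TF(w/T)$, for all $1\le N\le T$,*
$$\big|(\mathcal S_TF^{(T)})(0)-T\,\mathrm{Val}(F)\big|\le2T\xi_N+4N(A+C_0).$$

The error does not depend on $F$, which makes the next result uniform in $t$.

### 5.2 THE MINIMAX GAP FOR DYNAMIC-TRUST BELIEF MDPS

**Theorem 1 (Minimax expected sub-optimality gap).** *There is a sequence $\omega_T=o(T)$ such that, for all $t\ge0$ and $T\ge1$,*
$$\exp\big(T\,\mathrm{Val}(F_{t,T})-\omega_T\big)\ \le\ \mathrm{Gap}^\star(t,T)\ \le\ \exp\big(T\,\mathrm{Val}(F_{t,T})+\omega_T\big).$$
*The procedure of Section 4.3 satisfies the upper bound. The sequence $\omega_T$ does not depend on $t,\varepsilon,y,R$ or $\gamma$. If $\Omega$ is finite, then $\omega_T=O(T^{2/3})$.*

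Theorem 1 accounts for initialization error and estimation error together. Under forgetting they can be separated as in (1). For nonempty $S\subseteq\Omega$, define
$$\mu_t(S)=\sup_{c\in\mathcal C_t}\min_a\sup_{\beta\in S}\Gamma_\beta(c,b^\circ,a),\qquad\mu(S)=\lim_{t\to\infty}\mu_t(S).$$
Call a finite set $S$ a *conflict* if $\mu(S)>\varepsilon$. Its models fail to share a good recommendation even after long histories. Put
$$F_\varepsilon(z)=\sup_{S\text{ conflict}}\ \min_{\beta\in S}z_\beta,\qquad v(y)=\mathrm{Val}\big(F_\varepsilon(\cdot+y)\big),\qquad E^\star=-v(0).$$
If there is no conflict, then $v=-\infty$.

**Corollary 1 (Optimal training exponent).** *Suppose (F) holds for all $\beta$ with common constants, and every physical state ends some feasible transition. Then the limits $\mu(S)$ exist, and the following hold.*

1. *For each $T$, one procedure satisfies, for all $t$ and $\beta$,*
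$$\mathrm{Gap}_\beta(t,T)\le2K\rho^t+2V\exp\big(T(v(y)-y_\beta)+\omega_T\big).$$
2. *Every procedure satisfies*
$$\liminf_{t\to\infty}\ \sup_\beta\ e^{Ty_\beta}\,\mathrm{Gap}_\beta(t,T)\ge\exp\big(Tv(y)-o(T)\big).$$
*For finite $\Omega$, the remainder is $O(T^{2/3})$.*
3. *Suppose $\mathcal X$ is finite and the fallback chain $P_X(\cdot\mid x,g^b(x))$ is irreducible. If $\Omega$ is finite or $\varepsilon>0$, then $E^\star>0$.*

Thus a uniform bound $O(\rho^t)+e^{-Ty_\beta+o(T)}$ is attainable exactly when $v(y)\le0$. For $\varepsilon=0$, the best common exponent in (1) is $E^\star$, up to the subexponential factor.

The game can sometimes be solved explicitly. Write $\Delta(S)$ for the probability vectors on $S$.

**Proposition 1 (Chernoff-type formulas).** *Let $\Omega$ be finite, let $\mathcal K$ be a nonempty family of nonempty subsets of $\Omega$, and let $F(z)=\max_{S\in\mathcal K}\min_{\beta\in S}z_\beta$. For any choice of $\lambda^S\in\Delta(S)$,*
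$$\min_{\lambda\in\mathrm{conv}\{\lambda^S:\,S\in\mathcal K\}}H(\lambda)\ \le\ -\mathrm{Val}(F)\ \le\ \min_{S\in\mathcal K}\ \max_{\lambda\in\Delta(S)}H(\lambda).$$
*The right inequality is an equality if $|\mathcal K|=1$ or $H$ is concave.*

For two conflicting models this gives $E^\star=\max_\lambda H(\lambda)$, which extends Hayashi's formula to hidden memory.

### 5.3 SHARP LIMITS OF PLUG-IN ESTIMATION

We now drop Assumptions 1–3 and take the setting of (1). The class $\Omega$ is finite with a positive prior, the training policy is fixed, and (F) holds for the true parameter $\beta^\star$. Let $\mathcal I_k$ be the information available before response $O_k$, and put
$$\Lambda_k=\log\frac{P_{\beta^\star}(O_k\mid\mathcal I_k)}{P_\beta(O_k\mid\mathcal I_k)}.$$
The identifiability assumption is that, almost surely for each $\beta\ne\beta^\star$,
$$|\Lambda_k|\le B,\qquad\sum_{k=1}^T\mathbb E[\Lambda_k\mid\mathcal I_k]\ge T\Delta.\tag{5}$$
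We take $0<\Delta\le B\tanh(B/2)$. The upper limit is automatic when the predictive laws have a common support.

Let $p\in(0,1)$ solve $\mathrm{KL}(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(pe^{-B}))=\Delta$, and define
$$\chi=-\log\min_{s\in[0,1]}\big[pe^{-sB}+(1-p)^{1-s}(1-pe^{-B})^s\big].$$

**Proposition 2 (Sharp plug-in exponent).** *The maximum a posteriori (MAP) plug-in rule has expected gap at most $K\rho^t+O(e^{-\chi T})$. If $P_\beta$ is uniformly Lipschitz at $\beta^\star$ on $\mathrm{conv}(\Omega)$, as assumed for (1), the posterior-mean rule has expected gap $O(\rho^t)+O(e^{-\chi T})$. Moreover,*
$$\chi>\tilde\Delta\qquad\text{and}\qquad\chi\ge\frac{\Delta}{4+2B}.$$
*For every such $(\Delta,B)$, some instance satisfying these assumptions gives both rules expected gap $e^{-\chi T+o(T)}$ at every $t\ge1$.*

For fixed $B$, the ratio $\chi/\tilde\Delta$ tends to infinity as $\Delta\to0$.

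## 6 A WORKED EXAMPLE

**Model.** There is one physical state, and $0<\gamma\le1/2$. Actions $1$ and $2$ pay 1, and a third action, the fallback, pays 0. Trust is high or low, with acceptance probabilities $p\in(1/2,1)$ and $q=1-p$. Executing the fallback redraws trust uniformly. Under model $\beta\in\{1,2\}$, executing action $\beta$ leaves trust unchanged, while executing action $3-\beta$ makes it low.

**Failure of the earlier assumptions.** Condition (F) fails along accepted recommendations of $\beta$. Condition (5) fails along rejections, for every policy. Our assumptions hold, because one rejection restores the uniform belief.

**Exact exponent.** For $s\in[0,1]$, let $E(s)\ge0$ be the root of
$$e^{E}+\sum_{k\ge1}e^{(k+1)E}\,(p^kq+q^kp)^s\,(q^{k-1}p)^{1-s}=2.\tag{6}$$
Appendix B.7 shows that, for $y=0$ and $\varepsilon=0$, uniformly in $t$,
$$\mathrm{Gap}^\star(t,T)=\exp\Big(-T\max_sE(s)+O(T^{2/3})\Big),\qquad\max_sE(s)>0.$$

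## 7 CONCLUSION

On the exponential scale, the minimax gap under dynamic trust is determined by the decision losses and the controlled Hellinger rate. Neither parameter identifiability nor uniform forgetting is needed for this characterization.

The procedure needs $T$ in advance and is not claimed to be computationally efficient. We do not know whether the $T^{2/3}$ remainder is sharp, or whether a similar formula holds without a restart condition.

## A ASSUMPTIONS

**Assumption 1 (Nondegenerate responses).** *There is $\kappa>0$ with $P(o\mid x,\theta,a)\ge\kappa$ for all $o,x,\theta,a$.*

Call a context $c$ *$\delta$-restoring* if, for all $\beta$, all $b$ and all continuations $c'$,
$$L_\beta(c'\mid\Phi_\beta^c(b))\ge\delta\,L_\beta(c'\mid b^\circ).$$

**Assumption 2 (Restart).** *There are an integer $r$, a number $\delta\in(0,1]$, a law $\nu$ on $\mathcal X$ and a measurable set $\mathcal R$ of $\delta$-restoring contexts with the following properties.*

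*(a) For every $x$ and $\pi$, $\ \sum_{j=0}^rQ_x^\pi(c_j\in\mathcal R,\ x_j\in\cdot)\ge\delta\nu$.*

*(b) For every $x$ there are $\pi$ and $j\le r$ with $Q_x^\pi(x_j\in\cdot)\le\nu/\delta$.*

**Assumption 3 (Size of the class).** *The space $(\Omega,d)$ is totally bounded.*

**Sufficient conditions.** Under Assumption 1, restoring contexts arise in either of two ways.

- *Forgetting.* If (F) holds for all $\beta$, changing the initial belief changes the response probability at step $k$ by at most $C_f\rho^k$. The log-likelihood changes by at most $C_f/(\kappa(1-\rho))$, so every context is restoring.
- *Mixing under rejection only.* Suppose every product of $r_0$ consecutive fallback trust kernels has all entries at least $\delta_0>0$, for all $\beta$. After $r_0$ rejections, every coordinate of the belief is at least $\kappa^{r_0}\delta_0$. By linearity of $L_\beta$, a context ending in this way is restoring. The other trust kernels are unrestricted.

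In either case, Assumption 2 holds if $\mathcal X$ is finite and the fallback chain is irreducible. Take $\nu$ uniform. For (a), a bounded run of rejections reaches any given state with probability bounded below, whatever is recommended. For (b), take $j=0$.

For continuous $\mathcal X$, it suffices instead that $P_X(\cdot\mid x,g^b(x))\ge\delta_1\nu$ and $P_X(\cdot\mid x,u)\le\nu/\delta_1$ for some $\delta_1>0$. Then (b) holds with $j=1$.

Assumption 3 holds for finite $\Omega$. It also holds for arbitrary $\Omega$ when $\mathcal X$ is finite and (F) holds uniformly. Indeed, replacing the trust kernel one step at a time gives
$$\|\Phi_\beta^c(b)-\Phi^c_{\beta'}(b)\|_1\le\frac{C_f}{1-\rho}\,\sup_{\theta,x,u}\|P_\beta(\cdot\mid\theta,x,u)-P_{\beta'}(\cdot\mid\theta,x,u)\|_1.\tag{7}$$
So $d(\beta,\beta')$ is at most $1/\kappa$ times the right side, and the kernels lie in a bounded finite-dimensional set.

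## B PROOFS

Since $\mathcal U$ is finite, backward induction gives measurable optimal policies and Bellman's principle for every finite-horizon infimum below. Randomization does not lower these infima.

We use the following guarantee for exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Let $g_1,\dots,g_N\in\mathbb R^M$ have entries in a known interval of length $I$. There is a deterministic rule choosing a probability vector $\lambda_k$ from $g_1,\dots,g_{k-1}$ such that, for every such sequence,
$$\max_i\frac1N\sum_kg_k(i)\le\frac1N\sum_k\langle\lambda_k,g_k\rangle+I\sqrt{\frac{\log M}{2N}}.\tag{8}$$

### B.1 LEMMA 1

*Proof.* Put $X_n=\ell(c^0c_n)-\ell(c^0)$. For $j\le r$, let $c'$ be the segment from time $j$ to time $j+n$. Both $\|X_{j+n}-X_n\|_\infty$ and $\|X_j\|_\infty$ are at most $rA$. By (2),
$$X_n\le\ell(c')+2rA+\log|\Theta|,\qquad X_n\ge\ell(c')-2rA+\log\delta\quad\text{on }\{c_j\in\mathcal R\}.$$
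Also, $e^{\mathcal S_nf}=\int e^{\mathcal S_n^xf}\,\nu(dx)$.

For the upper bound, follow the policy of Assumption 2(b) until time $j$, and then the optimal policy for $(\mathcal S_n^{x_j}f)(w)$. This gives
$$\mathbb E\,e^{f(w+X_n)}\le e^{2rA}\,|\Theta|\,\delta^{-1}e^{(\mathcal S_nf)(w)}.$$

For the lower bound, take any policy and extend it arbitrarily beyond time $n$. Condition on $c_j$, sum over $j$, and use Assumption 2(a):
$$(r+1)\,\mathbb E\,e^{f(w+X_n)}\ge\delta e^{-2rA}\sum_{j=0}^r\mathbb E\big[\mathbf 1\{c_j\in\mathcal R\}\,e^{(\mathcal S_n^{x_j}f)(w)}\big]\ge\delta^2e^{-2rA}e^{(\mathcal S_nf)(w)}.$$
The first claim follows with $C_0=2rA+\log((r+1)|\Theta|/\delta^2)$.

Bellman's principle gives
$$(\mathcal S_{m+n}f)(w)=\inf_\pi\log\mathbb E_\nu^\pi\exp\big[(\mathcal S_n^{c_m}f)(w+\ell(c_m))\big],$$
so the first claim implies the second.

For $f=\langle\lambda,\cdot\rangle$ we have $\mathcal S_nf=f-H_n(\lambda)$. Hence $H_n+C_0$ is subadditive and $H_n-C_0$ is superadditive. Fekete's lemma, applied to both, gives the third claim. ∎

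### B.2 LEMMA 2

*Proof.* Adding a constant to $F$ does not affect the claims, so assume $F(0)=0$. Suppose first that $T=Nm$.

**Step 1: One block.** Put $W_k(w)=T^{-1}(\mathcal S_m^kF^{(T)})(Tw)$, where $\mathcal S_m^k$ is the $k$-th iterate. Then $W_0=F$, and Lemma 1 gives
$$|W_N(0)-T^{-1}(\mathcal S_TF^{(T)})(0)|\le NC_0/T.\tag{9}$$
Define
$$J_k(w,\lambda,z)=W_{k-1}(w+z/N)-\big(\langle\lambda,z\rangle+H(\lambda)\big)/N.$$
With $Z=\ell(c_m)/m\in\mathcal Z$, we have for every $\lambda$
$$W_k(w)=\frac1T\inf_\pi\log\mathbb E_\nu^\pi\exp\Big(TJ_k(w,\lambda,Z)+\langle\lambda,\ell(c_m)\rangle+mH(\lambda)\Big).$$
Bound $J_k$ by its extremes over $\mathcal Z$ and use $|H_m-mH|\le C_0$:
$$\min_zJ_k(w,\lambda,z)-C_0/T\ \le\ W_k(w)\ \le\ \max_zJ_k(w,\lambda,z)+C_0/T.\tag{10}$$
Taking the infimum over $\lambda$ on the right and iterating yields
$$W_N(0)\le\mathrm{Val}_N(F)+NC_0/T.$$

**Step 2: The reverse inequality.** We build a strategy for the minimizer in (3). It keeps an auxiliary sequence $z'_k\in\mathcal Z$, with partial sums $w'_k=N^{-1}\sum_{j\le k}z'_j$.

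In round $k$ it chooses $\lambda_k$ by rule (8) on a smallest $\eta$-net of $\Omega$, with past gains $z_j-z'_j$. It then takes $z'_k$ to minimize $J_{N-k+1}(w'_{k-1},\lambda_k,\cdot)$. Summing the left inequality of (10) over the rounds gives
$$F(w'_N)-\frac1N\sum_k\big(\langle\lambda_k,z'_k\rangle+H(\lambda_k)\big)\le W_N(0)+NC_0/T.$$

The gains lie in $[-2A,2A]$ and are 2-Lipschitz in $\beta$. Put $\bar z=N^{-1}\sum_kz_k$. Topicality and (8) give
$$F(\bar z)-F(w'_N)\le\sup_\beta(\bar z-w'_N)_\beta\le\frac1N\sum_k\langle\lambda_k,z_k-z_k'\rangle+A\sqrt{\frac{8\log M(\eta)}N}+2\eta.$$
Adding the last two displays bounds the payoff in (3) against every sequence $(z_k)$. Optimizing over $\eta$ gives
$$\mathrm{Val}_N(F)\le W_N(0)+NC_0/T+\xi_N.$$

**Step 3: General horizons and the limit.** For $T\ge N$, put $T'=N\lfloor T/N\rfloor\ge T/2$. Dropping the last $T-T'$ steps changes the score by at most $NA$. For $\|w\|_\infty\le T'A$, we have $|F^{(T)}(w)-F^{(T')}(w)|\le2NA$. Finally, $|(\mathcal S_{T'}F^{(T')})(0)|\le T'A$. The normalized values at $T$ and $T'$ therefore differ by at most $4NA/T$.

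Combining this with (9) and Steps 1 and 2 at horizon $T'$,
$$\big|T^{-1}(\mathcal S_TF^{(T)})(0)-\mathrm{Val}_N(F)\big|\le\xi_N+4N(A+C_0)/T.$$
Letting $T\to\infty$ for two values $N,N'$ gives $|\mathrm{Val}_N-\mathrm{Val}_{N'}|\le\xi_N+\xi_{N'}$. So the limit exists and is within $\xi_N$ of $\mathrm{Val}_N$. The last display then proves the lemma. ∎

### B.3 THEOREM 1

*Proof.* If $F_{t,T}\equiv-\infty$, every context has a recommendation with zero loss under all models, and $\mathrm{Gap}^\star=0$. Otherwise put $f=F_{t,T}^{(T)}$, so that
$$e^{f(w)}=\sup_{c\in\mathcal C_t}\min_a\sup_\beta\ e^{w_\beta+Ty_\beta}D_\beta(c,a).$$

**Step 1: Achievability.** For the procedure of Section 4.3, equations (2) and (4) and Lemma 1 give, for all $\beta,b',c$,
$$e^{Ty_\beta}\,\mathbb E_{\beta,b'}D_\beta(c,\hat a)\le|\Theta|\,\mathbb E^\pi\big[e^{\ell_\beta(\tau)+Ty_\beta}D_\beta(c,\hat a)\big]\le|\Theta|\,\mathbb E^\pi e^{f(\ell(\tau))}\le|\Theta|\,e^{(\mathcal S_Tf)(0)+C_0}.$$

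**Step 2: Converse.** Cover $\mathcal Z$ by $n_\eta$ balls of radius $\eta$ with centers $z^i$. For each $i$, choose a context $c^i$, and for each $a$ a pair $(\beta_{ia},b_{ia})$, such that
$$e^{T(z^i+y)_{\beta_{ia}}}\big(\Gamma_{\beta_{ia}}(c^i,b_{ia},a)-\varepsilon\big)_+\ge e^{f(Tz^i)-1}.$$

Fix any procedure. Given $\tau$, some $z^i$ lies within $\eta$ of $\ell(\tau)/T$. Keeping only the term with this $i$ and $a=\hat a(\tau,c^i)$ shows that
$$\sum_{i,a}e^{(\ell(\tau)+Ty)_{\beta_{ia}}}\big(\Gamma_{\beta_{ia}}(c^i,b_{ia},\hat a(\tau,c^i))-\varepsilon\big)_+\ge e^{f(\ell(\tau))-1-2\eta T}.$$
Take expectations under $Q^\pi$. Since $e^{\ell_\beta}$ is the training density under $(\beta,b^\circ)$, each term contributes at most $\sup_\beta e^{Ty_\beta}\mathrm{Gap}_\beta(t,T)$. By Lemma 1,
$$n_\eta|\mathcal U|\ \mathrm{Gap}^\star(t,T)\ge\exp\big((\mathcal S_Tf)(0)-C_0-1-2\eta T\big).$$

**Step 3: The remainder.** By Lemma 2, both bounds hold with
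$$\omega_T=\min_{N\le T}\big[2T\xi_N+4N(A+C_0)\big]+\inf_{\eta>0}\big[2\eta T+\log n_\eta\big]+C_0+1+\log(|\Theta||\mathcal U|).$$
This is $o(T)$ and does not involve $t,\varepsilon,y,R,\gamma$. For finite $\Omega$, take $N=\lceil T^{2/3}\rceil$ and $\eta=1/T$, with $n_\eta\le(AT+1)^{|\Omega|}$. ∎

### B.4 COROLLARY 1

*Proof.* **Step 1: Conflicts.** Every context of length $t+s$ has a suffix of length $t$, and every context of length $t$ arises in this way. The prefix only changes the belief from which the suffix starts. Hence $|\mu_{t+s}(S)-\mu_t(S)|\le K\rho^t$. So $\mu(S)$ exists and
$$|\mu_t(S)-\mu(S)|\le K\rho^t.\tag{11}$$

Any set $S$ with $\mu(S)>\varepsilon$ contains a conflict. To see this, choose $t$ with $2K\rho^t<\mu(S)-\varepsilon$. By (11), there is $c\in\mathcal C_t$ such that each $a$ has some $\beta_a\in S$ with $\Gamma_{\beta_a}(c,b^\circ,a)>\varepsilon+K\rho^t$. By (11) again, $\{\beta_a:a\in\mathcal U\}$ is a conflict.

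**Step 2: Part 1.** Put $w=\ell(\tau)+Ty$, and train to minimize $\mathbb E^\pi e^{F_\varepsilon(w)}$. Retain the models
$$\hat S=\{\beta:w_\beta>F_\varepsilon(w)\}.$$
Recommend a minimizer of $\sup_{\beta\in\hat S}\Gamma_\beta(c,b^\circ,a)$, or any action if $\hat S$ is empty.

By the definition of $F_\varepsilon$, the set $\hat S$ contains no conflict. If $\beta\in\hat S$, Step 1 therefore gives $\mu_t(\hat S)\le\varepsilon+K\rho^t$. So $\Gamma_\beta(c,b,\hat a)\le\varepsilon+2K\rho^t$ for all $t,c,b$.

If $\beta\notin\hat S$, then $w_\beta\le F_\varepsilon(w)$. Since $F_\varepsilon$ is positively homogeneous, (2) and Lemmas 1 and 2 give
$$\mathbb P_{\beta,b'}(\beta\notin\hat S)\le|\Theta|\,e^{-Ty_\beta}\,\mathbb E^\pi e^{F_\varepsilon(w)}\le e^{T(v(y)-y_\beta)+\omega_T}.$$
On this event the gap is at most $2V$.

**Step 3: Part 2.** We may assume that a conflict exists. By compactness of $\mathcal Z$, for each $\eta>0$ there are finitely many conflicts $S^i$ with
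$$\max_i\min_{\beta\in S^i}(z+y)_\beta\ge F_\varepsilon(z+y)-\eta\qquad(z\in\mathcal Z).$$
Put $\mu_0=\frac12\min_i(\mu(S^i)-\varepsilon)>0$. For all large $t$, each $S^i$ has a context $c\in\mathcal C_t$ with $\min_a\max_{\beta\in S^i}D_\beta(c,a)\ge\mu_0$. Therefore
$$F_{t,T}\ge F_\varepsilon(\cdot+y)-\eta+T^{-1}\log\mu_0\quad\text{on }\mathcal Z.$$
The value of the game is monotone in the restriction of $F$ to $\mathcal Z$. Theorem 1 now gives
$$\mathrm{Gap}^\star(t,T)\ge\mu_0\,e^{Tv(y)-\eta T-\omega_T}.$$
Since $\eta$ is arbitrary, part 2 follows. For finite $\Omega$, use all conflicts and $\eta=0$.

**Step 4: Every conflict contains a distinguishable pair.** Under the hypotheses of part 3, there is $\mu_1>0$ with $\mu(S)\ge\mu_1$ for all conflicts $S$. Put $\zeta=\mu_1(1-\gamma)/(8V)$. Fix $t$ with $K\rho^t<\mu_1/2$ and $2C_f\rho^t\le\zeta/2$.

Let $S$ be a conflict. Then $\mu_t(S)>\mu_1/2$. At some $c\in\mathcal C_t$, an optimal recommendation for one model $\beta\in S$ therefore has gap above $\mu_1/2$ under another model $\beta'\in S$. So their $G$-values at $c$ differ by more than $\mu_1/4$ for some recommendation.

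Suppose their predictive acceptance probabilities differed by at most $\zeta$ after every extension of $c$, including $c$ itself. Coupling the responses would bound the difference in value of any policy by
$$\sum_{j\ge0}2R_{\max}\gamma^j(j+1)\zeta=\mu_1/4,$$
a contradiction. So the probabilities differ by more than $\zeta$ for some extension and some recommendation $a^\sharp$.

Let $c^\sharp$ be the last $t$ steps of that extension. By (F), the probabilities of accepting $a^\sharp$ after $c^\sharp$ differ by at least $\zeta/2$, whatever the two initial beliefs.

**Step 5: Part 3.** Recommend uniformly at random. Let $p_{\min}$ be the least positive entry of $P_X$, and put
$$n=|\mathcal X|+t,\qquad\alpha=(\kappa\,p_{\min}/|\mathcal U|)^n.$$
From any state, fix a path that reaches the start of $c^\sharp$ by fewer than $|\mathcal X|$ rejections, follows $c^\sharp$, and recommends $a^\sharp$. This event $\mathcal E$ has probability at least $\alpha$ under both models.

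Comparing the probabilities of $\mathcal E$ and of $\mathcal E$ followed by acceptance shows that the two $n$-step laws have total variation distance at least $\alpha\zeta/4$. Their Hellinger affinity is thus at most $\sqrt{1-\alpha^2\zeta^2/16}\le e^{-\alpha^2\zeta^2/32}$. This holds from all states and beliefs, so conditioning block by block gives
$$\mathbb E^\pi e^{(\ell_\beta(\tau)+\ell_{\beta'}(\tau))/2}\le e^{-\lfloor T/n\rfloor\alpha^2\zeta^2/32}.$$

Now $F_\varepsilon(\ell)$ is at most the supremum of $(\ell_\beta+\ell_{\beta'})/2$ over the pairs from Step 4. Restricting to a finite $\eta$-net of these pairs costs at most $\eta T$. Sum over the net, apply Lemma 2, and let $\eta\to0$. This gives $E^\star\ge\alpha^2\zeta^2/(32n)>0$. ∎

### B.5 PROPOSITION 1

*Proof.* Since $\ell(c_n)/n\in\mathcal Z$, the definition of $H$ gives
$$H(\lambda)-H(\lambda')\le\max_{z\in\mathcal Z}\langle\lambda'-\lambda,z\rangle.\tag{12}$$
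In particular, $H$ is continuous.

For the left inequality, the minimizer runs (8) over $S\in\mathcal K$ with gains $\langle\lambda^S,z_k\rangle$. It plays the resulting mixture $\lambda_k$ of the $\lambda^S$. Then
$$F(\bar z)\le\max_S\langle\lambda^S,\bar z\rangle\le\frac1N\sum_k\langle\lambda_k,z_k\rangle+o(1).$$
The payoff in (3) is thus at most $-N^{-1}\sum_kH(\lambda_k)+o(1)$.

For the right inequality, fix $S$. The maximizer runs (8) on $S$ with gains $-z_k$, obtaining $\lambda'_k\in\Delta(S)$. After seeing $\lambda_k$, it chooses $z_k$ to maximize $\langle\lambda_k'-\lambda_k,z\rangle$. By (8),
$$F(\bar z)\ge\min_{\beta\in S}\bar z_\beta\ge\frac1N\sum_k\langle\lambda'_k,z_k\rangle-o(1).$$
By (12), the payoff is at least $-N^{-1}\sum_kH(\lambda_k')-o(1)$.

The equality cases follow by taking each $\lambda^S$ to maximize $H$ on $\Delta(S)$. ∎

### B.6 PROPOSITION 2

*Proof.* **Step 1: The extremal pair.** The divergence defining $p$ is convex in $p$, vanishes only at 0, and equals $B\tanh(B/2)$ at $e^B/(1+e^B)$. So $p$ is unique and at most $e^B/(1+e^B)$.

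Let $W^\star$ equal $w_0=e^{-B}$ with probability $p$, and $w_1=(1-pe^{-B})/(1-p)\le e^B$ otherwise. Then $\mathbb EW^\star=1$ and $\mathbb E\log W^\star=-\Delta$. Also $\mathbb E(W^\star)^s=e^{-\chi}$ at the minimizing $s\in(0,1)$.

Define the tangent remainders
$$N_1(w)=w_1^s+sw_1^{s-1}(w-w_1)-w^s,\qquad N_2(w)=\log w_1+\frac{w-w_1}{w_1}-\log w.$$
Put $\alpha=N_1(w_0)/N_2(w_0)>0$ and $h=N_1-\alpha N_2$. Then $h(w_0)=h(w_1)=h'(w_1)=0$, and
$$h''(w)=w^{-2}\big(s(1-s)w^s-\alpha\big).$$
By Rolle's theorem, the single sign change of $h''$ lies in $(w_0,w_1)$. To its right, $h$ is convex with a double zero, hence nonnegative. Between $w_0$ and that point, $h$ is concave with nonnegative endpoint values. So $h\ge0$ on $[w_0,\infty)$. Equivalently,
$$w^s\le\alpha_0+\alpha_1w+\alpha\log w\qquad(w\ge w_0)$$
for constants $\alpha_0,\alpha_1$, with equality at $w_0$ and $w_1$. Letting $w\to\infty$ shows $\alpha_1>0$. Averaging over $W^\star$ gives $\alpha_0+\alpha_1-\alpha\Delta=e^{-\chi}$.

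**Step 2: Concentration.** Put $\Delta_k=\mathbb E[\Lambda_k\mid\mathcal I_k]$. Apply Step 1 to $w=e^{-\Lambda_k}$, whose conditional mean is at most 1:
$$\mathbb E[e^{-s\Lambda_k}\mid\mathcal I_k]\le e^{-\chi}-\alpha(\Delta_k-\Delta)\le\exp\big(-\chi-\alpha e^\chi(\Delta_k-\Delta)\big).$$
Hence $\exp\sum_{k\le T}\big[-s\Lambda_k+\chi+\alpha e^\chi(\Delta_k-\Delta)\big]$ has mean at most 1. By (5),
$$\mathbb E\exp\Big(-s\sum_{k\le T}\Lambda_k\Big)\le e^{-\chi T}.$$

The posterior odds $Y$ of $\beta$ against $\beta^\star$ are a constant multiple of $\exp(-\sum_k\Lambda_k)$. Both $\mathbf 1\{Y\ge1\}$ and the posterior mass of $\beta$ are at most $Y^s$. So the MAP error probability and the expected error of the posterior mean are $O(e^{-\chi T})$.

When the MAP estimate is correct, the gap is at most $K\rho^t$. Otherwise it is at most $2V$.

For the posterior mean we follow Anonymous (2026). Let $\iota=O(\|\hat\beta-\beta^\star\|_1)$ be the uniform $\ell_1$ error of the trust kernel. By (F) and (7), the belief error is at most $2C_f\rho^t+C_f\iota/(1-\rho)$. Coupling the trust transitions gives $|G_{\hat\beta}-G_{\beta^\star}|\le V\iota/(1-\gamma)$. The gap is at most twice the resulting error in $G$, which is $O(\rho^t+\iota)$.

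**Step 3: Comparison of exponents.** The variable $-\log W^\star$ has mean $\Delta$ and takes two values in $[-B,B]$. Its variance under exponential tilting is at most $B^2$, with equality for at most one tilt. For $\lambda\in(0,1]$, Taylor's formula therefore gives
$$\chi\ge-\log\mathbb E(W^\star)^\lambda>\lambda\Delta-\lambda^2B^2/2.$$

The second bound is the KL–Hellinger comparison of Birgé & Massart (1998), which we verify. For $\upsilon\ge e^{-B/2}$,
$$\upsilon-1-\log\upsilon\le(1+B)(1-\upsilon)^2/2.$$
For $\upsilon\ge1$ this follows from Taylor's formula. For $\upsilon<1$ it follows from $\sum_{k\ge2}(1-\upsilon)^k/k\le(1-\upsilon)^2(\frac12-\log\upsilon)$. Taking $\upsilon=\sqrt w$ yields $w-1-\log w\le(2+B)(1-\sqrt w)^2$. Averaging over $W^\star$ gives
$$\Delta\le(4+2B)\big(1-\mathbb E\sqrt{W^\star}\big)\le(4+2B)\chi.$$

**Step 4: Sharpness.** Take one physical state, $\Omega=\{p,pe^{-B}\}$ and $\beta^\star=p$. Trust is redrawn from $\mathrm{Ber}(\beta)$ at every step. Recommendation 1 is accepted exactly when $\theta=1$. Recommendation 2 is accepted with a fixed probability $\bar p\in(pe^{-B},p)$. Both actions pay 1, and the fallback pays 0.

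Train by always recommending 1. The variables $e^{-\Lambda_k}$, $k\ge1$, are then independent copies of $W^\star$, and all the assumptions hold.

At $t\ge1$, either rule loses $p-\bar p$ when $\hat\beta<\bar p$ and loses nothing when $\hat\beta>\bar p$. These cases occur when $\sum_k\Lambda_k$ lies below or above a constant threshold. By Cramér's theorem, the loss occurs with probability $e^{-\chi T+o(T)}$. ∎

### B.7 THE EXAMPLE

**Step 1: Decision losses.** Let $V_h$ and $V_l$ be the values of always recommending $\beta$ from high and low trust, and let $\bar V$ be their mean. Since $\gamma\le1/2$, we have $\gamma\bar V\le1<1+\gamma V_l$. The policy evaluation equations give
$$(1-p\gamma)(V_h-V_l)=(p-q)(1+\gamma V_l-\gamma\bar V)>0.$$
So recommending $\beta$ is optimal even when trust is observed, and hence at every belief. It is the only optimal recommendation at the uniform belief, which follows every rejection.

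Thus $F_{t,T}(z)=\min(z_1,z_2)+O(1/T)$, uniformly in $t$. By Theorem 1 and Proposition 1, it remains to show
$$H(s,1-s)=\max\{E(s),E(1-s)\}.$$

**Step 2: The root.** By Hölder's inequality, the left side of (6) is at most 2 at $E=0$, and strictly less for $s\in(0,1)$. Its coefficients are comparable to a geometric sequence, so it increases continuously to infinity. Hence $E(s)$ exists, and it is positive on $(0,1)$.

**Step 3: The Hellinger rate.** The pair of beliefs under the two models is always in one of three kinds of state:

- both beliefs are uniform;
- both are concentrated on low trust;
- state $(i,k)$, reached from the uniform state by $k\ge1$ accepted recommendations of $i$.

Define a potential $\psi$ equal to 1 in the first two cases. Put $\psi(1,k)=\varphi(w_k)$, where $w_k=p^k/(p^k+q^k)$ and
$$\varphi(w)=\sum_{j\ge0}e^{(j+1)E(s)}\big(wp^jq+(1-w)q^jp\big)^s(q^jp)^{1-s}.$$
Define $\psi(2,k)$ in the same way with $1-s$ in place of $s$.

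The function $\varphi$ is concave, and $\varphi(0)\ge1$. Equation (6) says that $\varphi(w_1)=2e^{-E(s)}-1\le1$. Since $w_k\ge w_1$, concavity gives $\psi\le1$. The term $j=0$ gives $\psi\ge q$.

For a state and a recommendation $a$, put
$$\Psi_a=\sum_oP_1(o)^sP_2(o)^{1-s}\,\psi(\text{next state}),$$
where $P_1,P_2$ are the predictive response laws. These laws do not depend on $a$. By construction, $e^{E(s)}\Psi_1=\psi$ at the uniform state and at every $(1,k)$. Iterating this identity and using $\psi\ge q$ gives $H\ge E(s)$. Symmetrically, $H\ge E(1-s)$.

Now put $\bar E=\max\{E(s),E(1-s)\}$. For every state and recommendation not covered by these two identities, both responses lead to a state with $\psi=1$, the maximum of $\psi$. At the uniform state and at $(i,k)$, such a choice therefore cannot lower $\Psi_a$. At the low state, $\Psi_a=1$. Hence $e^{\bar E}\Psi_a\ge\psi$ everywhere.

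Iterating under any policy and using $\psi\le1$ gives $H_n\le n\bar E$. Thus $H(s,1-s)=\bar E$. ∎
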